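# FAIRNESS AUDITS WITH SMOOTH ATTENTION CURVES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An exposure audit accepts a ranking policy when each group's share of attention is within a tolerance $\delta$ of its target under every checked attention curve. The standard curves (DCG, rank-biased precision, and power laws) are *smooth*, meaning that they are mixtures of geometric curves. We ask what an audit would guarantee if it checked every smooth curve. We first determine exactly the largest disparity that such an audit can miss over all list lengths. The formula holds for any target and extends to the curves generated by gamma, Weibull, lognormal, and uniform scroll depths. For two equal targets and $\delta=0.01$, a disparity of about $0.203$ can survive all smooth checks, and lowering it to $0.01$ requires $\delta\approx4\times10^{-53}$. We then show that the effect appears abruptly at list length $\log(1/\delta)/\log(3+2\sqrt2)$. Finally, we find, with its leading constant, the number of geometric curves needed for a given guarantee. For equal targets and below a critical tolerance, they are asymptotically as efficient as the best unrestricted audit. Above that tolerance, no number of smooth curves suffices.

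## 1 INTRODUCTION

A fairness audit sees a ranking only through its attention curves. Exposure fairness weights each position by an *attention curve* and compares each group's weighted share with a target (Singh & Joachims, 2018). Because the users' curve is unknown, Anonymous (2026) introduced the *blind spot* of a set of checked curves: the largest disparity, under any monotone curve, of a policy that passes the checks. At tolerance $0.01$, seven published curves together have blind spot $0.232$ on ten positions, whereas five curves with sharp cutoffs achieve $0.093$.

Would more curves of the published kind close this gap? Consider ten positions and two groups with target $\frac12$. Show group A in the first four positions with probabilities $0.51$, $0.32$, $0.98$, and $0.18$, and with probability $\frac12$ afterwards. Under rank-biased precision (RBP), whose weights are proportional to $\phi^{j-1}$, the exposure of A is

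$$\frac12-0.01\cdot\frac{32\phi^3-48\phi^2+18\phi-1}{1+\phi+\dots+\phi^9}.$$

The numerator is the Chebyshev polynomial $T_3(2\phi-1)$, which lies in $[-1,1]$. The policy therefore passes every RBP curve at tolerance $0.01$. It also passes every mixture of them, including the discount of discounted cumulative gain (DCG) and all power laws. Yet A receives 60.3% of the top three positions.

The example separates two possible weaknesses of an audit: it may have too few curves, or its curves may be too smooth. We determine the cost of smoothness and its interaction with the number of curves. Our contributions are:

1. **An exact blind spot for whole families of curves.** For the curves generated by a standard scroll-depth law at all levels of patience, we compute the largest blind spot over all list lengths. The worst policies alternate between the groups on geometrically growing blocks (Sections 3.1 and 3.2).
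2. **The critical list length and the smallest audit.** We locate the length at which smooth checks start to fail. We also determine asymptotically how many RBP curves a given guarantee needs, and at which tolerances it is attainable (Sections 3.3 and 3.4).
3. **Consequences for ranking.** With suitable binary relevance scores, every policy that maximizes utility subject to the checks has nearly the largest hidden disparity (Section 4).

## 2 SETTING

**Policies and deviations.** Two groups, A and B, partition the candidates. Each has at least $k$ items, where $k$ is the list length. Their targets are $p\in(0,1)$ and $1-p$, and we write $p_-=\min(p,1-p)$. If a policy shows A at position $j$ with probability $x_j$, its *deviation* is $y_j=x_j-p$. The possible deviations are exactly the vectors in $I^k$, where $I=[-p,1-p]$. Our upper bounds use only $y\in I^k$, so they also apply to each of several overlapping groups.

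**Blind spots.** A curve $v\in\mathbb R^k$ is nonnegative, non-increasing, and sums to one. The *disparity* under $v$ is $|\langle v,y\rangle|$. A policy *passes* a set $\mathcal S$ at tolerance $\delta$ if its disparity is at most $\delta$ under every $v\in\mathcal S$. Every curve is a mixture of the *prefix curves* $u^r$, which are uniform on the top $r$ positions. The blind spot is therefore

$$B_k(\mathcal S;\delta)=\max\{|\langle u^r,y\rangle| : r\le k,\ y\in I^k\text{ passes }\mathcal S\text{ at tolerance }\delta\}.$$

**Smooth curves.** The set $\mathcal M_k$ of *smooth* curves is the convex hull of the RBP curves with $\phi\in[0,1]$. It contains the power laws and DCG, because

$$j^{-\eta}=\frac1{\Gamma(\eta)}\int_0^\infty s^{\eta-1}e^{-sj}\,ds,\qquad \frac1{\log(j+1)}=\int_0^\infty(j+1)^{-\eta}\,d\eta .$$

**Scroll-depth laws.** Let $Z>0$ be a random variable with mean one, and put $\kappa(z)=\Pr(Z>z)$. A user with patience $s>0$ reads to depth $sZ$, which gives the curve $v^{(s)}_j\propto\int_{j-1}^j\kappa(z/s)\,dz$. Let $\mathcal S^Z_k=\{v^{(s)}:s>0\}$. An exponential $Z$ gives the RBP curves with $0<\phi<1$. In that case, passing $\mathcal S_k^Z$ is equivalent to passing $\mathcal M_k$.

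We call $Z$ *regular* if $\log Z$ has a Pólya frequency density $K_0$. This means that $\det[K_0(a_i-b_j)]\ge0$ for all increasing sequences $(a_i)$ and $(b_j)$ of the same finite length. The Gaussian density and the densities proportional to $e^{\alpha t-e^t}$ ($\alpha>0$) and $e^t\mathbf 1\{t<0\}$ have this property, and affine changes of variable preserve it (Karlin, 1968). Thus the lognormal, gamma, Weibull, and exponential laws are regular, as is the uniform law on $(0,2)$.

**Notation.** Logarithms are natural, $L=\log(1/\delta)$, and $c_p=\frac{\pi^2}{2}p(1-p)$. The target $p$ is fixed in all asymptotic statements.

## 3 MEASURING FAIRNESS WITH SMOOTH CURVES

We first solve the blind spot problem for every regular law and specialize the solution to smooth curves. We then account for the length of the list and the number of checks. The proofs are in the appendix.

### 3.1 From scroll depths to square waves

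Changing the patience is a translation in the logarithm of the depth. For a bounded function $g$ of log-depth, define

$$Ag(t)=\int_0^\infty\kappa(z)\,g(t+\log z)\,dz,\qquad Fg(t)=\int_0^1g(t+\log z)\,dz .$$

On an unbounded list with deviation $g$, these are the audited deviation at patience $e^t$ and the prefix deviation at depth $e^t$.

A *wave* with period $T>0$ and share $\tau\in(0,1)$ is the $T$-periodic function $W$ that equals $1-p$ on $[0,\tau T)$ and $-p$ on $[\tau T,T)$. It shows only A on one block, then only B on the next, and so on. The wave is *calibrated* at $\delta$ if $\max AW=\delta$ and $\min AW=-\delta$.

**Lemma 1 (Calibration).** *For every scroll-depth law and every $0<\delta<p_-$, some wave is calibrated at $\delta$.*

**Theorem 2 (Exact blind spot of a scroll-depth family).** *Let $Z$ be regular, let $0<\delta<p_-$, and let $(T,\tau)$ be the parameters of any wave calibrated at $\delta$. Put*

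$$\beta^\star=\max\left\{\frac{1-e^{-\tau T}}{1-e^{-T}}-p,\ \ p-\frac{e^{\tau T}-1}{e^T-1}\right\}.\tag{1}$$

*Then $B_k(\mathcal S_k^Z;\delta)\le\beta^\star$ for every $k$, and $B_k(\mathcal S_k^Z;\delta)\to\beta^\star$ as $k\to\infty$.*

The theorem reduces an optimization over all policies and lengths, with infinitely many checks, to two equations in two unknowns. For uniform scroll depths, whose curves decay linearly to zero, the answer is algebraic.

**Corollary 3 (Linearly decaying curves).** *If $Z$ is uniform on $(0,2)$, then*

$$\beta^\star=\frac{\delta|1-2p|+\sqrt{2\delta(p+\delta)(1-p+\delta)}}{1+2\delta}.$$

*For equal targets, $\beta^\star=\sqrt{\delta/2}$.*

### 3.2 The blind spot of all smooth curves

Smooth curves span $\mathbb R^k$, so they have no blind spot under exact checks. The general lower bound of Anonymous (2026, Theorem D.9) then gives only $B_k(\mathcal M_k;\delta)\ge\delta$. On long lists the true value is far larger.

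**Corollary 4 (Blind spot of all smooth curves).**

*(i) Let $p=\frac12$, $0<\beta<\frac12$, and $\gamma=\frac{1+2\beta}{1-2\beta}$. Then $B_k(\mathcal M_k;\delta)\le\beta$ for every $k$ if and only if*

$$\delta\le\Omega(\beta):=\max_{a>0}\Big|\sum_{i\in\mathbb Z}\big(e^{-a\gamma^{2i}}-e^{-a\gamma^{2i+1}}\big)-\frac12\Big|.$$

*(ii) For every target, as $\delta\to0$,*

$$\sup_kB_k(\mathcal M_k;\delta)=\frac{c_p}{L+\frac12\log L+O(1)}.$$

Table 1 evaluates the formulas. For equal targets, a guarantee of $0.05$ at all lengths needs $\delta\approx1.3\times10^{-10}$, and a guarantee of $0.01$ needs $\delta\approx4\times10^{-53}$. Of the seven published curves examined by Anonymous (2026), only the TREC discount is not smooth. Adding it to $\mathcal M_k$ does not change these values (Remark B.2).

Table 1: **Largest blind spot over all list lengths** for $p=\frac12$. The last two rows are numerical evaluations of (1).

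| Checked curves | $\delta=10^{-2}$ | $10^{-3}$ | $10^{-6}$ | $10^{-12}$ |
|---|---|---|---|---|
| all prefixes | 0.010 | 0.001 | $10^{-6}$ | $10^{-12}$ |
| uniform scroll depth | 0.071 | 0.022 | $7.1\times10^{-4}$ | $7.1\times10^{-7}$ |
| lognormal, $\operatorname{Var}(\log Z)=\frac14$ | 0.165 | 0.126 | 0.083 | 0.056 |
| all smooth curves | **0.203** | **0.146** | **0.079** | **0.042** |

### 3.3 The list length at which the blind spot appears

A limit in $k$ would matter little if it required enormous lists. The required length is only logarithmic in $1/\delta$.

**Theorem 5 (Critical list length).** *Let $\rho=3+2\sqrt2$, fix $\varepsilon\in(0,1)$, and let $\delta\to0$ with $k=k(\delta)$.*

*(i) If $k\le(1-\varepsilon)L/\log\rho$, then $B_k(\mathcal M_k;\delta)\le k\delta^{\varepsilon}$.*

*(ii) If $k\ge(1+\varepsilon)L/\log\rho$, then $B_k(\mathcal M_k;\delta)=\Theta(1/L)$.*

*(iii) If $k/L\to\infty$, then $B_k(\mathcal M_k;\delta)=(1+o(1))\,c_p/L$.*

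Across the threshold, the blind spot changes from a power of $\delta$ to an inverse logarithm. To first order, each additional decimal digit of audit precision protects only $\log10/\log\rho\approx1.3$ more positions.

### 3.4 The smallest audit with geometric curves

We now fix the desired blind spot $\beta$ and count the checks.

**Theorem 6 (Number of RBP curves needed).** *Fix $\varepsilon\in(0,1)$, and let $\beta\to0$ and $k\beta\to\infty$. The following statements eventually hold.*

*(i) If $\delta\ge e^{-(1-\varepsilon)c_p/\beta}$, then no set of smooth curves has blind spot at most $\beta$.*

*(ii) If $0\le\delta\le e^{-(1+\varepsilon)c_p/\beta}$, then the smallest set of RBP curves with blind spot at most $\beta$ has size*

$$(1+o(1))\,\frac{p(1-p)\log(k\beta)}{\beta}.\tag{2}$$

For $p=\frac12$ and $0<\beta\le\frac14$, Anonymous (2026, Corollary D.7) proves that every set $\mathcal S$ of curves with $B_k(\mathcal S;0)\le\beta$ satisfies

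$$|\mathcal S|\ge\log(2k\beta)\Big/\log\frac{1+2\beta}{1-2\beta}.\tag{3}$$

This matches (2) to first order. For equal targets, then, restricting an audit to RBP curves costs asymptotically no additional checks, provided that the tolerance is exponentially small in $1/\beta$.

The same tools determine the audit size when the users themselves are known to follow smooth curves.

**Corollary 7 (Certifying only smooth attention).** *Let $p=\frac12$, $\delta\to0$, and $k/L\to\infty$. The smallest set of arbitrary curves whose exact checks guarantee disparity at most $\delta$ under every smooth curve has size $(1+o(1))\frac2{\pi^2}L\log(k/L)$.*

## 4 RANKING UNDER SMOOTH CHECKS

The blind spot is a maximum over all passing policies, and one might hope that a utility maximizer stays far from it. Give the items scores $s_i$, and fix utility weights $w_1>\dots>w_k>0$. The *multi-curve LP* maximizes $\sum_{i,j}s_iw_jP_{ij}$ over passing policies, where $P_{ij}$ is the probability of showing item $i$ at position $j$.

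**Proposition 8 (Utility maximization reaches the blind spot).** *Suppose that a policy passes $\mathcal S$ at tolerance $\delta$ and has disparity $\beta\ge1/r$ under $u^r$. Then there are scores in $\{0,1\}$ for which the multi-curve LP attains the unconstrained maximum utility, and all of its optimal solutions have disparity at least $\beta-1/r$ under $u^r$.*

The policies in the proof of Theorem 2 approach $\beta^\star$ at arbitrarily large depths. Every entry of the last three rows of Table 1 is therefore approached by optimal policies, whatever rule is used to select among them.

## 5 RELATED WORK

The sensitivity of fairness measurements to the attention model was documented by Sapiezynski et al. (2019). The closest work is Anonymous (2026), from which we take the model and the blind spot. That paper gives a dual formula for finite audits and the optimal audit size for equal targets under exact checks. It also observes on examples that smooth curves amplify the tolerance. We compute the part of this amplification that remains when every such curve is checked.

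RBP and prefix exposures are Abel and Cesàro means. For bounded sequences, convergence of the former implies convergence of the latter by the Hardy–Littlewood theorem. The remainder theorems of Freud and Korevaar give an inverse-logarithmic rate, so the *order* in Corollary 4(ii) is classical (Korevaar, 2004, Chapter VII). Alternation on geometric blocks goes back to Hardy (1907), and Bishop et al. (2014) classify which strict inequalities between upper and lower Abel and Cesàro limits can occur. Theorem 2 gives the exact extremal value at each fixed tolerance, and shows that Hardy's pattern is the worst case.

Our upper bound adapts the comparison method of Kolmogorov (1939), with the asymmetric bounds of Hörmander (1954) and the periodization of Cavaretta (1974). Fang & Li (2006) give comparison theorems for classes defined by cyclic variation-diminishing operators. The counting argument uses the geometric nodes of Newman (1964) and the barycentric spanners of Awerbuch & Kleinberg (2008). Beckermann & Townsend (2017) bound the numerical rank of real Vandermonde matrices by $O(L\log k)$ in the spectral norm. Corollary 7 gives matching upper and lower asymptotics for the analogous $\ell_1$ problem for normalized geometric curves.

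## 6 LIMITATIONS AND CONCLUSION

Adding smooth curves to an audit cannot push its blind spot below a floor set by the tolerance. We computed this floor for long lists, found the length at which it appears, and counted the RBP curves needed to approach it. Small blind spots on long lists at practical tolerances require curves with sharper cutoffs.

Three limitations remain. First, attention depends only on positions. Second, formula (1) is an upper bound at every length but is shown to be tight only in the limit. When $k/L$ tends to a constant above the threshold, we determine the blind spot only up to a constant factor. Third, for unequal targets, (2) is proved optimal only among RBP audits.

## APPENDIX ROADMAP

| Appendix | Contents |
|---|---|
| A | Basic identities and the proof of Lemma 1. |
| B | Proof of Theorem 2. |
| C | Proofs of Corollaries 3 and 4. |
| D | Two lemmas that count RBP curves. |
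| E | Proofs of Theorems 5 and 6 and Corollary 7. |
| F | Proof of Proposition 8. |

## A WAVES AND THEIR EXPOSURES

**The operators.** We have $Ag(t)=\int e^a\kappa(e^a)g(t+a)\,da$. This kernel is a probability density. It is positive on a left half-line, and it is at most one by Markov's inequality. The operator $F$ is the case $Z\equiv1$. Moreover,

$$e^tFg(t)=\int_{-\infty}^te^ag(a)\,da,\qquad Ag(t)=\mathbb E\big[Z\,Fg(t+\log Z)\big],\tag{4}$$

where the second identity follows from Fubini's theorem.

**Finite lists.** Extend $y\in I^k$ by zeros, and put $\bar y(t)=y_{\lceil e^t\rceil}$. With $\Phi(a)=\int_0^a\kappa\le1$, the definitions give

$$A\bar y(\log s)=\Phi(k/s)\,\langle v^{(s)},y\rangle,\qquad F\bar y(\log r)=\langle u^r,y\rangle.\tag{5}$$

**The prefix deviations of a wave.** Call the maximal intervals on which $W=1-p$ *high runs*, and the others *low runs*. The function $f=FW+p$ lies in $(0,1)$. It satisfies $f'=1-f$ on high runs and $f'=-f$ on low runs. Its maximum $f_+$ is thus reached at the end of a high run, and its minimum $f_-$ at the end of a low run. These values satisfy $1-f_+=(1-f_-)e^{-\tau T}$ and $f_-=f_+e^{-(1-\tau)T}$, so

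$$f_+=\frac{1-e^{-\tau T}}{1-e^{-T}},\qquad f_-=\frac{e^{\tau T}-1}{e^T-1}.$$

Hence (1) says that $\beta^\star=\max|FW|$.

*Proof of Lemma 1.* Allow $\tau\in[0,1]$, and let $m_+$ and $m_-$ be the maximum and minimum of $AW$. Both are continuous in $(T,\tau)$ by dominated convergence. Both increase strictly with $\tau$, because the kernel is positive on a half-line. Their sum goes from $-2p$ at $\tau=0$ to $2(1-p)$ at $\tau=1$. It therefore vanishes at a unique $\tau(T)\in(0,1)$, which is continuous in $T$.

Take $\tau=\tau(T)$, so that $m_+=\max|AW|=\frac12(m_+-m_-)$. As $T\to0$, periodicity and the continuity of translation in $L^1$ give $m_+-m_-\to0$. As $T\to\infty$, some run has length at least $T/2$. At its midpoint, $AW$ is within $o(1)$ of $W$, so $\liminf m_+\ge p_-$. The intermediate value theorem completes the proof. □

## B PROOF OF THEOREM 2: WAVES ARE THE WORST CASE

We use Schoenberg's theorem: convolution with a Pólya frequency density does not increase the number of sign changes of a bounded, piecewise continuous function on $\mathbb R$ (Schoenberg, 1950; Karlin, 1968).

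We also need an estimate for slowly varying cutoffs. Put

$$\eta(M)=\int_0^\infty\big(\kappa(z)+\mathbf 1\{z<1\}\big)\min\{2,|\log z|/M\}\,dz,$$

which tends to zero as $M\to\infty$. If $|g_1|,|g_2|\le1$ and $|g_1(t+a)-g_2(t+a)|\le|a|/M$ for all $a$, then

$$|Ag_1(t)-Ag_2(t)|\le\eta(M),\qquad|Fg_1(t)-Fg_2(t)|\le\eta(M).\tag{6}$$

**Lemma B.1 (Comparison with a calibrated wave).** *Let $Z$ be regular and let $W$ be calibrated at $\delta>0$. If $g:\mathbb R\to I$ is measurable and $|Ag|\le\delta$ everywhere, then $\min FW\le Fg\le\max FW$.*

*Proof.* Suppose that $Fg(t_0)>\max FW$. The other case follows by exchanging the groups. Translate $g$ so that $t_0$ is the end of a high run of $W$.

*Step 1: make $g$ periodic.* Let $2M=NT$ for an integer $N\ge2$, and put $\chi(t)=(1-\varepsilon)(1-|t-t_0|/M)$. Let $\tilde g$ be the $2M$-periodic function that equals $\chi g$ on $[t_0-M,t_0+M]$. For $t$ in this interval and every $a$,

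$$|\tilde g(t+a)-\chi(t)g(t+a)|\le|a|/M .$$

If $t+a$ lies in the interval, this is the Lipschitz bound on $\chi$. Otherwise an endpoint $b$ lies between $t$ and $t+a$, and the two terms have absolute values at most $|t+a-b|/M$ and $|t-b|/M$.

By (6), we can choose $\varepsilon>0$ small and then $N$ large so that $\sup|A\tilde g|<\delta$ and $F\tilde g(t_0)>FW(t_0)$. Put $h=W-\tilde g$ and $f=Fh$.

*Step 2: $f$ has at most $2N-2$ zeros per period.* Since $\tilde g$ takes values in $(1-\varepsilon)I$, the function $h$ is positive on high runs and negative on low runs. By (4), $e^tf(t)$ is strictly monotone on each of the $2N$ closed runs in a period, so each contains at most one zero of $f$. It increases on the run before $t_0$ and decreases on the run after $t_0$. Since $f(t_0)<0$, these two runs contain no zero.

*Step 3: $Ah$ alternates $2N$ times per period.* Let $c=\delta-\sup|A\tilde g|>0$. Then $Ah\ge c$ at the maxima of $AW$, and $Ah\le-c$ at its minima. Each kind of extremum recurs with period $T$.

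*Step 4: count sign changes.* By (4), $Ah(t)=\int K(a)f(t+a)\,da$ with $K(a)=e^aK_0(a)$. Both $K$ and its reflection are Pólya frequency densities, since the defining matrices change only by positive row and column factors and by transposition.

Set $f$ to zero outside $n$ consecutive periods. By Step 2, the result has at most $n(2N-2)$ sign changes. Its convolution differs from $Ah$ by less than $c$ on those periods, except within a distance of the two ends that does not depend on $n$. By Step 3, the convolution has at least $2Nn-O(1)$ sign changes. For large $n$, this contradicts Schoenberg's theorem. □

*Proof of Theorem 2. Upper bound.* If $y$ passes, then $|A\bar y|\le\delta$ by (5). Lemma B.1 and (5) give $|\langle u^r,y\rangle|\le\beta^\star$ for every $r$.

*Lower bound.* Translate $W$ so that $|FW(0)|=\beta^\star$. Fix $\varepsilon\in(0,\frac12)$ and put $g(t)=(1-\varepsilon)(1-|t|/M)_+W(t)$. By (6), for large $M$,

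$$\sup|Ag|<\delta,\qquad|Fg(0)|>(1-2\varepsilon)\beta^\star .$$

Set $y_j=g(\log(j/r))\in I$ for $j\ge1$. Since $g$ is piecewise continuous with compact support, $\bar y(\cdot+\log r)\to g$ in $L^1$ as $r\to\infty$. The kernels of $A$ and $F$ are bounded, so every large integer $r$ satisfies

$$\delta':=\sup|A\bar y|<\delta,\qquad|F\bar y(\log r)|>(1-2\varepsilon)\beta^\star .$$

Fix such an $r$, and choose $k_0\ge r$ such that $y_j=0$ for $j>k_0$.

It remains to account for the factor $\Phi(k/s)$ in (5). Choose $a_0>0$ with $\Phi(a_0)\ge\delta'/\delta$, and let $k\ge k_0$. If $k/s\ge a_0$, the check under $v^{(s)}$ passes. Otherwise, the concavity of $\Phi$ gives $\Phi(k/s)\ge(k/s)\Phi(a_0)/a_0$, while $|A\bar y(\log s)|\le k_0/s$. The disparity is then at most $k_0a_0/(k\Phi(a_0))$, uniformly in $s$. Thus $y$ passes $\mathcal S_k^Z$ for all large $k$. Letting $\varepsilon\to0$ proves the theorem. □

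**Remark B.2 (The TREC discount).** The weights $1/\log_2\max(j,2)$ are, from position two onward, the DCG weights delayed by one position. If $y$ passes $\mathcal M_{k-1}$, then $(0,y)$ therefore passes both $\mathcal M_k$ and the TREC curve. Its disparity at depth $r+1$ is $\frac r{r+1}|\langle u^r,y\rangle|$. Since $r$ is arbitrarily large in the construction above, the limit is unchanged.

## C CLOSED FORMS

*Proof of Corollary 3.* Put $f(t)=FW(t)+p$ and $c(t)=AW(t-\log2)+p$. By (4), $e^{2t}c(t)=2\int_{-\infty}^te^{2a}f(a)\,da$. Hence $c'=2(f-c)$ and $(e^{2t}c')'=2e^{2t}f'$.

The function $e^{2t}c'$ increases strictly on high runs, so the maximum of $c$ lies in a closed low run. At that point $f=c=p+\delta$. On a low run, both $2f-c$ and $f^2$ solve $X'=-2X$, so their ratio is constant. This gives the first identity below, and exchanging the groups gives the second:

$$2f-c=\frac{f^2}{p+\delta}\ \text{ on low runs},\qquad 1-2f+c=\frac{(1-f)^2}{1-p+\delta}\ \text{ on high runs}.$$

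Both hold at the ends of the runs. Adding them shows that $f_+$ and $f_-$ are the two roots of

$$\frac{f^2}{p+\delta}+\frac{(1-f)^2}{1-p+\delta}=1 .$$

Therefore $f_\pm-p=\big(\delta(1-2p)\pm\sqrt{2\delta(p+\delta)(1-p+\delta)}\big)/(1+2\delta)$. □

*Proof of Corollary 4.* Let $Z$ be exponential and put $\xi=2\pi/T$. The operator $A$ multiplies $e^{i\xi t}$ by $\Gamma(1+i\xi)$, whose modulus is

$$G(\xi)=\sqrt{\pi\xi/\sinh\pi\xi}>0.$$

The wave has mean $\tau-p$, and its $n$th Fourier coefficient has modulus $|\sin\pi n\tau|/(\pi|n|)$ for $n\neq0$.

(i) Take $T=2\log\gamma$ and $\tau=\frac12$. Then $AW(-\log a)$ is the expression inside the absolute value in $\Omega(\beta)$. Since $W(t+T/2)=-W(t)$, this wave is calibrated at $\Omega(\beta)$. We have $\Omega(\beta)>0$ because the first Fourier coefficient of $AW$ is nonzero, and $\Omega(\beta)<\frac12$ because the kernel is positive. Theorem 2 gives

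$$\sup_kB_k(\mathcal M_k;\Omega(\beta))=\frac{\gamma-1}{2(\gamma+1)}=\beta .$$

Monotonicity in $\delta$ proves sufficiency. If $\delta>\Omega(\beta)$, then by continuity $\delta>\Omega(\beta')$ for some $\beta'>\beta$, so the supremum is at least $\beta'$.

(ii) For a calibrated wave, the Fourier expansion of $AW$ gives

$$|\tau-p|\le\delta,\qquad\frac{\sin\pi\tau}{\pi}G(\xi)\le\delta\le\frac2\pi\sum_{n\ge1}\frac{G(n\xi)}n .$$

As $\delta\to0$, it follows that $\xi\to\infty$, and then that $\delta=\Theta(G(\xi))=\Theta(\sqrt\xi\,e^{-\pi\xi/2})$. Hence $\pi\xi/2=L+\frac12\log L+O(1)$. Expanding (1) gives $\beta^\star=\frac12p(1-p)T+O(T^2+\delta)$, and substituting $T=2\pi/\xi$ proves the claim. □

**Numerical values.** For $p=\frac12$, the quoted values solve $\delta=\frac2\pi G(\xi)$ and $\beta^\star=\frac12\tanh\frac\pi{2\xi}$. The lognormal row uses $G(\xi)=e^{-\xi^2/8}/\sqrt{1+\xi^2}$. In each case the omitted harmonics have relative size below $10^{-4}$.

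## D COUNTING RBP CURVES

The first lemma replaces all smooth curves by a small set of RBP curves. The second shows that every small set of RBP curves has a large blind spot.

**Lemma D.1 (A few RBP curves control all smooth curves).** *Let $\ell\to\infty$ and $k/\ell\to\infty$. There is a set $\mathcal S$ of at most $(1+o(1))\frac2{\pi^2}\ell\log(k/\ell)$ RBP curves such that every $y\in[-1,1]^k$ that passes $\mathcal S$ at tolerance $e^{-\ell}$ passes $\mathcal M_k$ at tolerance $\ell^2e^{-\ell}$.*

*Proof.* Put $\Lambda=\log(k/\ell)$, $b=1+\ell/\Lambda$, and $a=b/k$. Then $b=o(\ell)$ and $\log(1+1/a)=(1+o(1))\Lambda$. Eventually $1/k\le a\le\frac14$.

*Step 1: an analytic bound.* Write $\phi=\frac{1-z}{1+z}$, so that $z\in[0,1]$ parametrizes the RBP curves $v^z$. For $y\in[-1,1]^k$, let $H(z)=(1+z)^{-2}\sum_jy_j\phi^{j-1}$. With $C=4be^{3b}$, we claim that

$$|H(z)|\le\frac C{\operatorname{Re}z+a}\qquad(\operatorname{Re}z>-a).\tag{7}$$

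We use the identity $1-|\phi|^2=4\operatorname{Re}z/|1+z|^2$. If $\operatorname{Re}z\ge a$, then $\sum_j|\phi|^{j-1}\le2/(1-|\phi|^2)$, so $|H|\le1/(2\operatorname{Re}z)$. If $|\operatorname{Re}z|\le a$, then $|\phi|\le\frac{1+a}{1-a}\le e^{3a}$, so $|H|\le2ke^{3b}=C/(2a)$. Both cases imply (7).

For $z\in[0,1]$, the sum $\Sigma=\sum_{j\le k}\phi^{j-1}$ satisfies $(1-\phi)\Sigma=1-\phi^k\ge1-\Sigma/k$. Thus $1/\Sigma\le2(z+a)$, and

$$|\langle v^z,y\rangle|\le8(z+a)|H(z)|.\tag{8}$$

*Step 2: windows.* Split the range $[a,1+a]$ of $z+a$ into $J=\lceil\log(1+1/a)/\sqrt\ell\,\rceil$ windows $[c,Rc]$ with a common ratio $R$. Then $\log R\to\infty$ and $\log R\le\sqrt\ell$. Fix a window and put $\zeta=z+a-c/2$. The window lies in $\zeta\in[c/2,Rc]$, and (7) gives $|H|\le2C/c$ for $\operatorname{Re}\zeta>0$.

*Step 3: a small subspace for each window.* The function $\psi(t)=\log\coth(t/2)$ is decreasing on $(0,\infty)$, with integral $\pi^2/4$. Put $D=\sqrt{\log R}$, and define $h\in(0,D)$ by

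$$\frac2h\int_h^D\psi=\ell+\log(16RC).$$

The right side is $(1+o(1))\ell$, so $h=(1+o(1))\pi^2/(2\ell)$. Take the nodes $\zeta_n=e^{nh}$ for all integers $n$ with $\log(c/2)-D\le nh\le\log(Rc)+D$. Their number is

$$N=(1+o(1))\tfrac2{\pi^2}\ell\log R=O(\ell^{3/2}).$$

For $\zeta$ in the window, compare the sum over the nodes on each side of $\zeta$ with an integral. This gives

$$\prod_n\Big|\frac{\zeta-\zeta_n}{\zeta+\zeta_n}\Big|=\exp\Big(-\sum_n\psi(|\log\zeta-nh|)\Big)\le\exp\Big(-\frac2h\int_h^D\psi\Big)=\frac{e^{-\ell}}{16RC}.$$

The vanishing of $H$ at all nodes is a condition $y\perp E$, where $E\subseteq\mathbb R^k$ is a subspace of dimension at most $N$. Under this condition, the Schwarz lemma on the half-plane bounds $|H|$ by $2C/c$ times the product above. By (8), $|\langle v^z,y\rangle|\le e^{-\ell}$ throughout the window. By $\ell_1$–$\ell_\infty$ duality, each curve $v$ in the window has an approximant $\hat v\in E$ with $\|v-\hat v\|_1\le e^{-\ell}$.

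*Step 4: choose the checks.* Among these approximants, choose a basis $\hat v^1,\dots,\hat v^{N'}$ of their span whose absolute determinant is at least half the supremum over such bases. Here $N'\le N$. By Cramer's rule, each $\hat v$ is a combination of the basis with coefficients in $[-2,2]$. Check the corresponding curves $v^1,\dots,v^{N'}$. If $y$ passes them at tolerance $e^{-\ell}$, then $|\langle\hat v^i,y\rangle|\le2e^{-\ell}$. Every curve in the window therefore satisfies

$$|\langle v,y\rangle|\le(4N+1)e^{-\ell}\le\ell^2e^{-\ell}.$$

The $J$ windows use at most $(1+o(1))\frac2{\pi^2}\ell\Lambda$ curves in total, and the bound extends to $\mathcal M_k$ by convexity. □

**Lemma D.2 (Few RBP checks permit a long run of one group).** *Let $\beta\to0$ and $k\beta\to\infty$. If a set $\mathcal S$ of $q$ RBP curves has $B_k(\mathcal S;0)\le\beta$, then $q\ge(1-o(1))\,p(1-p)\log(k\beta)/\beta$.*

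*Proof.* Choose $\phi_0\in(0,1)$ different from the checked parameters $\phi_1,\dots,\phi_q$. Let $y$ maximize $\sum_j\phi_0^{j-1}y_j$ over the vectors in $I^k$ that pass exactly. By linear programming duality, there is a sequence

$$d(j)=\phi_0^{j-1}-\sum_{i=1}^q\alpha_i\phi_i^{j-1}$$

such that $y_j=1-p$ when $d(j)>0$, and $y_j=-p$ when $d(j)<0$. For real $t>1$, the function $d(t)$ is a nonzero sum of at most $q+1$ real exponentials. By Rolle's theorem, it has at most $q$ zeros, counted with multiplicity.

Put $r_0=\log(k\beta)/\beta$, so that eventually $1<r_0<k$. The zeros divide $(r_0,k)$ into at most $q+1$ intervals of alternating sign, where a multiple zero contributes empty intervals. Each sign occurs at most $(q+2)/2$ times.

Let $Y(t)=\sum_{j\le t}y_j$, so that $|Y(t)|\le\beta t$ on $[1,k]$. Consider a positive interval $(s,t)$. There are at least $t-s-1$ integers $j$ in $(s,t]$, and all but at most one have $y_j=1-p$. With $\beta'=\beta+1/r_0$, we obtain

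$$(1-p)(t-s)\le Y(t)-Y(s)+2\le\beta'(t+s).$$

Hence $\log(t/s)\le2\operatorname{artanh}\frac{\beta'}{1-p}$. Negative intervals satisfy the same bound with $p$ in place of $1-p$. Summing over all intervals gives

$$\log\frac k{r_0}\le(q+2)\Big(\operatorname{artanh}\frac{\beta'}{1-p}+\operatorname{artanh}\frac{\beta'}p\Big).$$

The claim follows because $\beta'=(1+o(1))\beta$ and $\log(k/r_0)=(1+o(1))\log(k\beta)$. □

## E LIST LENGTH AND AUDIT SIZE

*Proof of Theorem 5.* (i) If $y$ passes, then $Q(\phi)=\sum_jy_j\phi^{j-1}$ satisfies $|Q|\le k\delta$ on $[0,1]$. Bernstein's inequality states that a polynomial of degree at most $n$ that is bounded by one on $[0,1]$ is bounded by $\rho^n$ on the ellipse

$$|\phi|+|\phi-1|\le\tfrac12(\rho+\rho^{-1})=3.$$

This ellipse contains the unit disc. Cauchy's estimate then gives $|y_j|\le k\delta\rho^{k-1}\le k\delta^\varepsilon$ for every $j$.

(ii) The upper bound is Corollary 4(ii). For the lower bound, let $n=\lceil(1+\varepsilon)L/\log\rho\rceil\le k$, and let $Q(\phi)=T_{n-1}(2\phi-1)$ be the shifted Chebyshev polynomial. Its largest coefficient has modulus

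$$C\ge|Q(-1)|/n\ge\rho^{n-1}/(2n),$$

which eventually exceeds $1/\delta$. Let $y\in I^k$ be the coefficient vector of $p_-Q/C$, padded with zeros. It passes, because $|Q|\le1$ and $\sum_j\phi^{j-1}\ge1$ on $[0,1]$. Some $j\le n$ has $|y_j|=p_-$, so the prefix sum at depth $j$ or $j-1$ has modulus at least $p_-/2$. Thus $B_k(\mathcal M_k;\delta)\ge p_-/(2n)$.

(iii) The upper bound is again Corollary 4(ii). Suppose that, for some fixed $\theta\in(0,1)$, we had $B_k(\mathcal M_k;\delta)\le\beta:=(1-\theta)c_p/L$ along a subsequence. Apply Lemma D.1 with $\ell=L+3\log L$, so that eventually $\ell^2e^{-\ell}\le\delta$. The resulting set has $B_k(\mathcal S;0)\le\beta$, and $k\beta\to\infty$. Lemmas D.2 and D.1 give

$$\frac{1-o(1)}{1-\theta}\cdot\frac2{\pi^2}L\log\frac kL\ \le\ |\mathcal S|\ \le\ (1+o(1))\frac2{\pi^2}L\log\frac kL ,$$

which is a contradiction. □

*Proof of Theorem 6.* (i) At tolerance $e^{-(1-\varepsilon)c_p/\beta}$, Theorem 5(iii) shows that $\mathcal M_k$ has blind spot $(1+o(1))\beta/(1-\varepsilon)>\beta$. Removing curves or increasing the tolerance cannot reduce it.

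(ii) Lemma D.2 gives the lower bound, since $B_k(\mathcal S;0)\le B_k(\mathcal S;\delta)$. For the upper bound, fix $\theta\in(0,\varepsilon]$ and apply Lemma D.1 with $\ell=(1+\theta)c_p/\beta$. Then $\delta\le e^{-\ell}$, and Corollary 4(ii) gives

$$B_k(\mathcal S;\delta)\le B_k(\mathcal M_k;\ell^2e^{-\ell})\le(1+o(1))\,c_p/\ell<\beta .$$

The size of $\mathcal S$ is at most $(1+\theta+o(1))\,p(1-p)\log(k\beta)/\beta$. Let $\theta\to0$. □

*Proof of Corollary 7.* Lemma D.1 with $\ell=L+3\log L$ gives the upper bound. Conversely, by Corollary 4(ii), any set with the stated guarantee satisfies

$$B_k(\mathcal S;0)\le B_k(\mathcal M_k;\delta)\le(1+o(1))\frac{\pi^2}{8L}.$$

Substituting this value of $\beta$ in (3) gives the lower bound. □

## F UTILITY MAXIMIZATION

*Proof of Proposition 8.* Let $y$ be the deviation of the given policy. Choose $\lambda\in[1-\frac1{r\beta},1]$ such that $n=r(p+\lambda\langle u^r,y\rangle)$ is an integer. This is possible because $n$ ranges over a closed interval of length one. The occupancies $x_j=p+\lambda y_j$ still pass, and $\sum_{j\le r}x_j=n$.

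Give score one to $n$ items of A and $r-n$ items of B, and score zero to all other items. At each position $j\le r$, divide probability $x_j$ evenly among the score-one items of A, and probability $1-x_j$ evenly among those of B. Each of these items is shown with total probability one. Fill each later position with a fresh score-zero item from each group, with probabilities $x_j$ and $1-x_j$.

This policy passes and has utility $\sum_{j\le r}w_j$, which is the unconstrained maximum. Because the weights are positive and strictly decreasing, a policy attains this utility only if the $r$ score-one items always fill the top $r$ positions. Every optimal policy therefore has disparity $|n/r-p|=\lambda\beta\ge\beta-1/r$ under $u^r$. □
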